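\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bD}{\mathbf D}
\newcommand{\bE}{\mathbf E}\newcommand{\bG}{\mathbf G}\newcommand{\bI}{\mathbf I}
\newcommand{\bK}{\mathbf K}\newcommand{\bN}{\mathbf N}\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}\newcommand{\bR}{\mathbf R}\newcommand{\bT}{\mathbf T}
\newcommand{\bU}{\mathbf U}\newcommand{\bV}{\mathbf V}\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}\newcommand{\bDel}{\bm\Delta}
\newcommand{\va}{\bm a}\newcommand{\vd}{\bm d}\newcommand{\vq}{\bm q}
\newcommand{\vr}{\bm r}\newcommand{\vu}{\bm u}\newcommand{\vx}{\bm x}
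\newcommand{\um}{\underline m}\newcommand{\uF}{\underline F}
\newcommand{\uB}{\underline{\mathbf B}}
\newcommand{\cC}{\mathcal C}\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}\newcommand{\cJ}{\mathcal J}
\newcommand{\E}{\mathbb E}\newcommand{\ii}{\mathrm i}\newcommand{\al}{\alpha}
\newcommand{\tod}{\stackrel{d}{\rightarrow}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}
\title{A short proof of the central limit theorem for linear spectral statistics under the generalized spiked model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liu, Hu, Bai and Lv stated a central limit theorem (CLT) for linear spectral statistics (LSSs) of sample covariance matrices with finitely many spikes, each bounded or divergent. We deduce it from the classical CLT without spikes, using no limit law for spiked eigenvalues. The argument principle, applied to one determinant of fixed size, shows that the spikes add a constant and a sum of independent variables to the statistic. Deleting one observation shows that this sum is asymptotically normal and independent of the rest. The proof needs four moments and no condition on the growth or separation of the spikes. Several constants in the original statements have to be corrected, and degenerate variances have to be excluded; we show why. We also obtain closed forms for the asymptotic means and variances of the Wilks, Lawley--Hotelling and Bartlett--Nanda--Pillai statistics.
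\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

Many tests in multivariate analysis are built from the eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ of a sample matrix. Three classical examples are
\begin{itemize}
\item the Wilks statistic $U=\sum_{i}\log(1+\lambda_i)$;
\item the Lawley--Hotelling statistic $W=\sum_{i}\lambda_i$;
\item the Bartlett--Nanda--Pillai statistic $V=\sum_{i}\lambda_i/(1+\lambda_i)$.
\end{itemize}
Each is a linear spectral statistic (LSS) $\sum_i f(\lambda_i)$, and we call the three test functions $f_U,f_W,f_V$. In this paper the matrix is $\bB=n^{-1}\bT\bX\bX^*\bT^*$. Here $\bX$ is a $p\times n$ array of i.i.d. standardized variables, $\bT$ is deterministic, and $p$ is proportional to $n$.

When the population covariance $\bm\Sigma=\bT\bT^*$ has bounded norm, the central limit theorem (CLT) for LSSs is due to Bai and Silverstein \cite{BS04}. Their moment conditions were relaxed by Pan and Zhou \cite{PZ08} and by Najim and Yao \cite{NY16}. In the spiked model of Johnstone \cite{J01}, a few eigenvalues of $\bm\Sigma$ stand apart from the others. For bounded spikes, Wang, Silverstein and Yao \cite{WSY14} computed the resulting shift of an LSS, and Zhang et al.\ \cite{ZZPZ22} proved that LSSs and spiked sample eigenvalues are asymptotically independent.

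Divergent spikes can also change the variance. Yin \cite{Y22} treated the test functions $x$ and $x^2$, and Liu, Hu, Bai and Song \cite{Liu23} treated general ones. Correlation matrices are studied in \cite{ZY26}. Our subject is the CLT of Liu, Hu, Bai and Lv \cite[Theorem 5.1]{Liu25}, which admits bounded and divergent spikes together, along with its consequences for $U,W,V$ \cite[Theorems 3.1--3.3]{Liu25}.

The proof in \cite{Liu25} modifies one lemma of \cite{Liu23} and refers to that paper for the remainder. The spiked and bulk eigenvalues are handled separately. The spiked part rests on the fluctuation theory of Jiang and Bai \cite{JB21}, obtained from a generalized four moment theorem, and on a generalized delta method. The bulk part is compared with the LSS of a bounded population, to which the classical CLT applies. The two parts are then shown to be asymptotically independent. We keep the classical theory without spikes (Lemma \ref{lem:classical}) and prove everything about the spikes directly. The contributions are as follows.
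\begin{itemize}
\item One $M\times M$ determinant, where $M$ is the number of spikes, accounts for the bulk, the bounded outliers and the divergent outliers. We estimate its entries on one fixed circle, and the maximum principle carries the estimate to infinity. All rates of divergence are thereby covered at once. Only sums over clusters of outliers are needed, and these are residues, so the limit law of the outliers never enters.
\item The random contribution of the spikes is a sum of i.i.d. variables. Its normality and its independence from the bulk follow together from one Taylor expansion. For this we approximate the bulk statistic by a combination of log-determinants, whose change on deleting an observation is explicit.
\item We correct the constants. The general theorem of \cite{Liu25} omits the covariances between different spikes and part of the dependence on eigenvectors, and the variances given there for $U$ and $V$ are too small. Remarks \ref{rem:UV} and \ref{rem:compare} compare the statements.
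\end{itemize}

The individual tools are not new. Locating outliers through a determinant of fixed size is standard \cite{BY08,BGN11}, and the bulk shift we find is that of \cite{Liu23,Liu25}. The resolvent identities in Lemma \ref{lem:iso} are those of \cite{S95,BMP07}. Absorbing powers of $1/|\Im z|$ into a weight is in the spirit of \cite{HT05,NY16}. Differential equations for characteristic functions go back to Stein and Tikhomirov \cite{T80} and were applied to LSSs in \cite{LP09}; for passing from a dense class of test functions see \cite{LP09,Sh11}. A related expansion is used in \cite{CHL26} to separate an LSS from a sum over the entries of a Wigner matrix.

Section \ref{sec:model} describes the model, and Section \ref{sec:main} gives the results for $U,W,V$. Section \ref{sec:proofs} states the general CLT, Theorem \ref{thm:clt}, and reduces it to two lemmas. These are proved in Section \ref{sec:calc}.

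\section{Model}\label{sec:model}

Matrices and vectors are set in bold. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $F^{\bA}$ for the empirical spectral distribution of $\bA$. Constants $C$ do not depend on $n$. Most other quantities do, although the notation may not show it.

Take a singular value decomposition
\[
\bT=\bV\begin{pmatrix}\bD_1^{1/2}&0\\0&\bD_2^{1/2}\end{pmatrix}(\bU_1,\bU_2)^*,\qquad
\bD_1=\diag(\al_1,\dots,\al_M),\qquad \bU_1=(\vu_1,\dots,\vu_M)=(u_{ij}).
\]
The spikes $\al_1\ge\dots\ge\al_M>0$ are listed with multiplicity and may depend on $n$ in any way. Let $\vx_1,\dots,\vx_n$ be the columns of $\bX=(x_{ij})$. The model without spikes is given by
\[
\bA=\bU_2\bD_2\bU_2^*,\qquad H_n=F^{\bA},\qquad \bB_0=n^{-1}\bA^{1/2}\bX\bX^*\bA^{1/2}.
\]

\begin{assumption}\label{as1}
The $x_{ij}$ are i.i.d. with a fixed real or complex law, $\E x_{11}=0$, $\E|x_{11}|^2=1$ and $\E|x_{11}|^4<\infty$. Put $\al_x=|\E x_{11}^2|^2$ and $\beta_x=\E|x_{11}|^4-\al_x-2$.
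\end{assumption}
\begin{assumption}\label{as2}
$M$ is fixed, $c_n=p/n\to c\in(0,\infty)$, $\|\bD_2\|$ is bounded, and $H_n$ converges weakly.
\end{assumption}

Expanding the products gives, for deterministic matrices $\bP$ and $\bK$,
\begin{equation}\label{eq:quad}
\E(\vx_1^*\bP\vx_1-\tr\bP)(\vx_1^*\bK\vx_1-\tr\bK)
=\tr\bP\bK+\al_x\tr\bP\bK^\top+\beta_x\sum_i\bP_{ii}\bK_{ii}.
\end{equation}
In particular $\|\vx_1^*\bP\vx_1-\tr\bP\|_2^2\le C\tr\bP\bP^*$, and the covariance of $|\vu_j^*\vx_1|^2$ and $|\vu_k^*\vx_1|^2$ is
\[
\gamma_{jk}=\mathbf 1_{\{j=k\}}+\al_x|\vu_j^\top\vu_k|^2+\beta_x\sum_i|u_{ij}|^2|u_{ik}|^2 .
\]

Let $F^{c_n,H_n}$ be the Mar\v cenko--Pastur law with parameters $c_n,H_n$, let $\uF=(1-c_n)\delta_0+c_nF^{c_n,H_n}$, and let $\um(z)=\int(x-z)^{-1}d\uF(x)$. This function is denoted by $\um_{2n0}$ in \cite{Liu25}. At every $z\neq0$ outside the support, real or not, it satisfies \cite{S95,SC95}
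\begin{equation}\label{eq:mp}
1+z\um(z)=\frac1n\tr\bQ(z),\qquad \bQ(z)=\um(z)\bA\,(\bI+\um(z)\bA)^{-1}.
\end{equation}
Hence $1+\al_j\um$ has at most one zero at such points. If the zero exists, it is simple and equals
\[
\phi_j=\al_j\Big(1+c_n\int\frac{t}{\al_j-t}\,dH_n(t)\Big).
\]
Since $\um(z)=-z^{-1}+O(z^{-2})$ at infinity, uniformly in $n$, the zero exists for all large $\al_j$, and $\phi_j=\al_j+O(1)$ whenever it exists.

\section{Main results}\label{sec:main}

In this section $\bD_2=\bI_{p-M}$, and the spikes may be bounded or divergent. The three theorems are special cases of Theorem \ref{thm:clt} below. Put
\[
y=\frac{p-M}{n},\qquad \varrho=\frac{y+\sqrt{y^2+4}}2,\qquad \tilde c=\frac{y}{(1+\varrho)^2},\qquad
CT=\log(1+\varrho)+\frac{1-y}{y}\log\varrho-\frac1{1+\varrho}.
\]

\begin{thm}[$U$ statistic]\label{thm:U}
Under Assumptions \ref{as1} and \ref{as2}, $\{U-(p-M)CT-\mu_U\}/\varsigma_U\tod N(0,1)$, where
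\begin{align*}
\mu_U&=\sum_{j=1}^M\log\Big(1+\frac{\al_j}{\varrho}\Big)+\frac12\log(1-\al_x\tilde c)-\frac{\beta_x\tilde c}{2},\\
\varsigma_U^2&=-\log(1-\tilde c)-\log(1-\al_x\tilde c)+\beta_x\tilde c .
\end{align*}
\end{thm}

\begin{thm}[$W$ statistic]\label{thm:W}
Under Assumptions \ref{as1} and \ref{as2}, $\{W-(p-M)-\sum_j\al_j\}/\varsigma_W\tod N(0,1)$, where
\[
\varsigma_W^2=(1+\al_x+\beta_x)y+\frac1n\sum_{j,k=1}^M\al_j\al_k\gamma_{jk},
\]
provided that $\liminf\varsigma_W/(1+\al_1/\sqrt n)>0$. This condition holds if $\E|x_{11}|^4>1$ and either $\bU_1$ is real or $\al_x<1$.
\end{thm}

\begin{thm}[$V$ statistic]\label{thm:V}
Under Assumptions \ref{as1} and \ref{as2}, $\{V-(p-M)/(1+\varrho)-\mu_V\}/\varsigma_V\tod N(0,1)$, where
\begin{align*}
\mu_V&=\sum_{j=1}^M\frac{\al_j}{\varrho(\varrho+\al_j)(1-\tilde c)}-\frac{\tilde c}{\sqrt{y^2+4}}\Big(\frac{\al_x}{1-\al_x\tilde c}+\beta_x\Big),\\
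\varsigma_V^2&=\frac{\tilde c}{y^2+4}\Big(\frac1{(1-\tilde c)^2}+\frac{\al_x}{(1-\al_x\tilde c)^2}+\beta_x\Big).
\end{align*}
\end{thm}

\begin{remark}\label{rem:UV}
Theorems 3.1--3.3 of \cite{Liu25} concern $c<1$ and divergent spikes. Their centering terms of order $p$ equal ours, and their spike shifts agree with ours up to $o(1)$. There are three differences in the constants.
\begin{itemize}
\item For $U$ and $V$, their variance is only the $k=1$ part of the series \eqref{eq:cheb} below, and is therefore too small. For real Gaussian data and $y=1/3$, it gives $0.140$ in place of $\varsigma_U^2\approx0.145$.
\item Their term $\al_xI_1(f)$ should be $\sum_k\al_x^ka_{2k}$, in the notation of \eqref{eq:cheb}. The two agree for $f_V$ when $\al_x\in\{0,1\}$, whereas their expression for $I_1(f_U)$ sums to zero.
\item The variance of $W$ needs the correction in Remark \ref{rem:compare}(ii).
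\end{itemize}
\end{remark}

\section{Technical proofs}\label{sec:proofs}

\subsection{Preliminary results}

We return to a general $\bD_2$. Fix a compact set $\cS\subset[0,\infty)$ containing $0$ and, for all large $n$, the support of $F^{c_n,H_n}$. When $M\ge1$, that support contains $0$ in any case. Let $\cD$ be a fixed finite union of disjoint closed rectangles, each symmetric about the real axis, with $\cS$ in its interior. Let $\cC$ be its positively oriented boundary, and let $\cJ$ be the set of $j$ for which $1+\al_j\um$ has a zero outside $\cD$.

\begin{assumption}\label{as3}
The function $f$ is real on the real axis and analytic near $\cD$. It is $C^1$ near the finite limit points of the $\phi_j$, $j\in\cJ$. It is differentiable for large $x$, and $f'(x_n)/f'(x_n')\to1$ whenever $x_n\to\infty$ and $x_n/x_n'\to1$.
\end{assumption}

This is the assumption of \cite{Liu25}, with the fixed contour and the differentiability at the $\phi_j$ made explicit. Define the shift caused by the $j$th spike, and the centered LSS, by
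\begin{gather*}
\delta_j(f)=f(\phi_j)\mathbf 1_{\{j\in\cJ\}}+\frac1{2\pi\ii}\oint_{\cC}f(z)\frac{\um'(z)}{1/\al_j+\um(z)}\,dz,\\
\Lambda_n=\tr f(\bB)-p\int f\,dF^{c_n,H_n}-\sum_{j=1}^M\delta_j(f).
\end{gather*}
By the residue theorem, a slight enlargement of $\cD$ does not change $\delta_j(f)$. This also defines $\delta_j(f)$ when a zero lies on $\cC$. Put
\[
\varpi_j=\frac{\phi_jf'(\phi_j)}{\sqrt n}\quad(j\in\cJ),\qquad \varpi_j=0\quad(j\notin\cJ),\qquad \tau=1+\max_j|\varpi_j| .
\]

The mean and variance of the bulk are expressed through
\begin{gather*}
\Psi_0(z_1,z_2)=-\log\Big(1-\frac1n\tr\bQ(z_1)\bQ(z_2)\Big),\\
\Psi(z_1,z_2)=-\log\Big(1-\frac{\al_x}n\tr\bQ(z_1)\bQ(z_2)^\top\Big)+\frac{\beta_x}n\sum_i\bQ(z_1)_{ii}\bQ(z_2)_{ii}.
\end{gather*}
For $g$ analytic near $\cD$ and real on the real axis, let
\begin{equation}\label{eq:musigma}
\mu(g)=-\frac1{4\pi\ii}\oint_{\cC}g(z)\,d\Psi(z,z),\qquad
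\sigma^2(g)=-\frac1{4\pi^2}\oint_{\cC}\oint_{\cC}g(z_1)g(z_2)\frac{\partial^2(\Psi_0+\Psi)}{\partial z_1\partial z_2}\,dz_1dz_2 .
\end{equation}
By \eqref{eq:mp}, $|\um|$ is bounded below on bounded sets. Dividing \eqref{eq:mp} by $\um$ and taking imaginary parts gives $n^{-1}\tr\bQ\bQ^*=1-|\um|^2/\int|x-z|^{-2}d\uF(x)$. The Cauchy--Schwarz inequality then shows that $\Psi_0$ and $\Psi$ are analytic and locally bounded off $\cS$, uniformly in $n$. Thus
\begin{equation}\label{eq:cont}
|\mu(g)|+\sigma(g)\le C\sup_{\cD}|g| .
\end{equation}
The next lemma contains all the random matrix limit theorems that we quote. None of them involves the spikes.

\begin{lemma}[The model without spikes]\label{lem:classical}
Let Assumptions \ref{as1} and \ref{as2} hold.
\begin{itemize}
\item[(a)] {\rm\cite{YBK88,BS98}} $\|n^{-1}\bX\bX^*\|\to(1+\sqrt c)^2$ in probability. With probability tending to one, any given neighborhood of $\cS$ contains the spectrum of $\bB_0$.
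\item[(b)] {\rm\cite{BS04,NY16}} For each fixed $g$ as above, the L\'evy--Prohorov distance between the law of
$L_n(g)=\tr g(\bB_0)-p\int g\,dF^{c_n,H_n}$ and $N(\mu(g),\sigma^2(g))$ tends to zero.
\end{itemize}
\end{lemma}

Part (b) is Theorems 2 and 3 of \cite{NY16}, applied to a smooth compactly supported function that equals $g$ near $\cS$. By (a), the choice of this function is immaterial. The bias and covariance kernels in \cite[Sections 2.3--2.4]{NY16} are $\frac12\frac{d}{dz}\Psi(z,z)$ and $\partial_{z_1}\partial_{z_2}(\Psi_0+\Psi)$. As they are analytic off $\cS$, Stokes' formula turns the Helffer--Sj\"ostrand integrals used there into \eqref{eq:musigma}.

\begin{thm}[General CLT]\label{thm:clt}
Let Assumptions \ref{as1}--\ref{as3} hold, and put
\[
\varsigma^2=\sigma^2(f)+\sum_{j,k=1}^M\varpi_j\varpi_k\gamma_{jk}.
\]
Then, uniformly for $t$ in bounded subsets of $\mathbb R$,
\begin{equation}\label{eq:cf}
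\E\exp\Big\{\ii t\,\frac{\Lambda_n-\mu(f)}{\tau}\Big\}-\exp\Big\{-\frac{t^2\varsigma^2}{2\tau^2}\Big\}\to0 .
\end{equation}
In particular, if $\liminf\varsigma/\tau>0$, then
\[
\frac{\Lambda_n-\mu(f)}{\varsigma}\tod N(0,1).
\]
\end{thm}

\begin{remark}\label{rem:compare}
This is Theorem 5.1 of \cite{Liu25} with the following amendments. The statement printed there fails on each of these points.

(i) \emph{Centering.} The contour integrals are counted with multiplicity, as in Lemma 5.1 of \cite{Liu25}. That paper takes $\cJ=\{1,\dots,M\}$; for other spikes the term $f(\phi_j)$ must be dropped. Adding a constant to $f$ shows that both conventions are needed.

(ii) \emph{Variance.} Up to $o(\tau^2)$, the printed variance keeps only the pairs with $\al_j=\al_k$ and replaces $|\vu_j^\top\vu_k|^2$ by $\mathbf 1_{\{j=k\}}$. Take real entries, $f(x)=x$, $\bD_2=\bI$, $\al_1=2n$, $\al_2=n$ and $\vu_{1,2}=(\bm e_1\pm\bm e_2)/\sqrt2$. Then $\tr\bB$ is an i.i.d. sum, and by \eqref{eq:quad} its variance is $n(10+9\beta_x/2)+O(1)$. The printed value is $n(10+5\beta_x/2)+o(n)$. For bounded spikes, such cross covariances appear in \cite{ZZPZ22}.

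(iii) \emph{Mean.} The printed mean is the value that $\mu(f)$ takes when $\bA$ is diagonal. But for real data and real $\bA$, \eqref{eq:quad} gives $\E L_n(x^2)=n^{-1}(\tr\bA^2+\beta_x\sum_i\bA_{ii}^2)$, which depends on the eigenvectors of $\bA$.

(iv) \emph{Nondegeneracy.} For Rademacher entries and diagonal $\bT$, the statistic $\tr\bB$ is constant. So some lower bound is needed before dividing by $\varsigma$, although \eqref{eq:cf} needs none. With $\bK=\sum_j\varpi_j\vu_j\vu_j^*$ we have
\[
\sum_{j,k}\varpi_j\varpi_k\gamma_{jk}=(\E|x_{11}|^4-1)\sum_i\bK_{ii}^2+\sum_{i\ne l}\big(|\bK_{il}|^2+\al_x\bK_{il}^2\big).
\]
If $\E|x_{11}|^4>1$ and either $\bU_1$ is real or $\al_x<1$, this is at least $C^{-1}\sum_j\varpi_j^2$. Our condition then says only that $\liminf\varsigma>0$.

The printed mean and variance agree asymptotically with ours when, for example, $(\bU_1,\bU_2)$ is real or $\al_x=0$, and in addition $(\bU_1,\bU_2)=\bI$ or $\beta_x=0$.
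\end{remark}

\subsection{Proofs of Theorems \ref{thm:U}--\ref{thm:V}}

We evaluate the constants in Theorem \ref{thm:clt}, taking for $\cD$ a single rectangle in $\{\Re z>-1\}$. Now $\bA=\bI-\bU_1\bU_1^*$, and \eqref{eq:mp} reads $z=-1/\um+y/(1+\um)$. Since $\varrho-1/\varrho=y$, this gives
\[
\um(-1)=1/\varrho,\qquad \um'(-1)=1/\{\varrho^2(1-\tilde c)\}.
\]

\emph{Centering.} All three functions vanish at $0$, so $p\int f\,dF^{c_n,H_n}=n\int f\,d\uF$. We have $\int f_W\,d\uF=y$ and $\int f_V\,d\uF=1-\um(-1)=y/(1+\varrho)$. For $z<0$,
\[
\int\log(x-z)\,d\uF(x)=y\log(1+\um)-\log\um-z\um-1,
\]
because both sides have derivative $-\um$ and their difference vanishes at $-\infty$. Setting $z=-1$ gives $\int f_U\,d\uF=y\cdot CT$.

\emph{Shifts.} Stretch $\cC$ to the right until it encloses the zero of $1+\al_j\um$, if there is one. Integration by parts gives $\delta_j(f)=-(2\pi\ii)^{-1}\oint f'\log(1+\al_j\um)\,dz$. The only residue outside the contour is at $-1$ for $f_U$ and $f_V$, and at infinity for $f_W$. Hence
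\[
\delta_j(f_U)=\log(1+\al_j/\varrho),\qquad \delta_j(f_W)=\al_j,\qquad \delta_j(f_V)=\frac{\al_j\um'(-1)}{1+\al_j/\varrho}.
\]

\emph{Bulk mean and variance.} Put $\omega=-\sqrt y\,\um/(1+\um)$. Then $|\omega|<1$, $z=1+y+\sqrt y(\omega+\omega^{-1})$ and $\bQ=-\omega\bA/\sqrt y$. Each of $\tr\bA^2$, $\tr\bA\bA^\top$ and $\sum_i\bA_{ii}^2$ equals $ny+O(1)$, so
\[
\Psi_0=-\log(1-\omega_1\omega_2),\qquad \Psi=-\log(1-\al_x\omega_1\omega_2)+\beta_x\omega_1\omega_2+O(n^{-1}).
\]
Write $f(1+y+2\sqrt y\cos\theta)=a_0+2\sum_{k\ge1}a_k\cos k\theta$. As $z$ runs along $\cC$, $\omega$ winds once clockwise around $0$. Therefore $(2\pi\ii)^{-1}\oint_\cC f\,d(\omega^k)=-ka_k$, and expanding the logarithms yields
\begin{equation}\label{eq:cheb}
\mu(f)=\sum_{k\ge1}\al_x^ka_{2k}+\beta_xa_2+o(1),\qquad
\sigma^2(f)=(1+\al_x+\beta_x)a_1^2+\sum_{k\ge2}k(1+\al_x^k)a_k^2+o(1).
\end{equation}
For $f_W$ we have $a_1=\sqrt y$ and $a_k=0$ for $k\ge2$. For the other two functions we use the factorization $1+z=(1+\varrho)(1+\sqrt{\tilde c}\,\omega)(1+\sqrt{\tilde c}/\omega)$, as in \cite{Liu25}, and the identity $(1+\varrho)(1-\tilde c)=\sqrt{y^2+4}$. They give
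\[
a_k(f_U)=-\frac{(-\sqrt{\tilde c})^k}{k},\qquad a_k(f_V)=-\frac{(-\sqrt{\tilde c})^k}{\sqrt{y^2+4}}\qquad(k\ge1).
\]
Summing \eqref{eq:cheb} produces the bulk terms stated in Section \ref{sec:main}.

\emph{Spike variance.} For $f_U$ and $f_V$, $\varpi_j=O(n^{-1/2})$. Also $\sigma^2(f)\ge2a_2^2+o(1)$, since $1+\al_x+\beta_x=\E|x_{11}|^4-1\ge0$. So $\liminf\varsigma/\tau>0$ and $\varsigma/\sigma(f)\to1$. For $f_W$, $\varpi_j=(\al_j+O(1))/\sqrt n$, so $\varsigma^2=\varsigma_W^2+o(\tau^2)$. The last sentence of Theorem \ref{thm:W} follows from Remark \ref{rem:compare}(iv). \qed

\subsection{Proof of Theorem \ref{thm:clt}}

The theorem follows from two lemmas, whose proofs are given in Section \ref{sec:calc}.

\begin{lemma}[Effect of the spikes]\label{lem:expand}
Under Assumptions \ref{as1}--\ref{as3},
\[
\tr f(\bB)-\tr f(\bB_0)=\sum_{j=1}^M\delta_j(f)+\frac1{\sqrt n}\sum_{k=1}^n\sum_{j=1}^M\varpi_j\big(|\vu_j^*\vx_k|^2-1\big)+o_p(\tau).
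\]
\end{lemma}

\begin{lemma}[Normality and independence]\label{lem:indep}
Let Assumptions \ref{as1}--\ref{as3} hold, and let $\bK$ be deterministic Hermitian matrices of bounded rank and bounded norm. Put $\xi_k=\vx_k^*\bK\vx_k-\tr\bK$, $v=\E\xi_1^2$ and $Z=n^{-1/2}\sum_{k\le n}\xi_k$. Then, for every bounded real sequence $s=s_n$,
\[
\E e^{\ii sL_n(f)+\ii Z}-e^{-v/2}\,\E e^{\ii sL_n(f)}\to0 .
\]
\end{lemma}

Let $t=t_n$ be bounded, and take $s=t/\tau$ and $\bK=s\sum_j\varpi_j\vu_j\vu_j^*$. Then $v=s^2\sum_{j,k}\varpi_j\varpi_k\gamma_{jk}$, and Lemma \ref{lem:expand} says that $s\Lambda_n=sL_n(f)+Z+o_p(1)$. By Lemma \ref{lem:indep}, Lemma \ref{lem:classical}(b) and \eqref{eq:cont},
\[
\E e^{\ii s\Lambda_n}=e^{-v/2}\,e^{\ii s\mu(f)-s^2\sigma^2(f)/2}+o(1),
\]
which is \eqref{eq:cf}. If $\liminf\varsigma/\tau>0$, we may replace $t$ by $t\tau/\varsigma$, and the last assertion follows. \qed

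\section{Derivations and calculations}\label{sec:calc}

We pass to the $n\times n$ companion matrices, which leaves $\tr f(\bB)-\tr f(\bB_0)$ unchanged. With $\bY=n^{-1/2}\bX^*\bU_1$, they are
\[
\uB_0=n^{-1}\bX^*\bA\bX,\qquad \uB=n^{-1}\bX^*\bT^*\bT\bX=\uB_0+\bY\bD_1\bY^* .
\]
Let $\bG(z)=(\uB_0-z\bI)^{-1}$, and define the $M\times M$ matrices
\[
\bDel(z)=\bY^*\bG(z)\bY-\um(z)\bI,\qquad \bE=\bY^*\bY-\bI .
\]
Neither depends on the values of the spikes. We have $\bE_{jj}=n^{-1}\sum_k(|\vu_j^*\vx_k|^2-1)$, and $\bE=O_p(n^{-1/2})$ by Chebyshev's inequality.

\begin{lemma}\label{lem:iso}
Under Assumptions \ref{as1} and \ref{as2}:
\begin{itemize}
\item[(a)] $\bDel(z)=o_p(1)$ uniformly on compact subsets of $\mathbb C\setminus\cS$;
\item[(b)] for some constant $\rho$, $z\bDel(z)=-\bE+O_p(n^{-1/2}|z|^{-1})$ uniformly on $|z|\ge\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
It suffices to prove that, for a large constant $\rho$,
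\begin{equation}\label{eq:circle}
\sup_{|z|=\rho}\|\bDel(z)\|=O_p(n^{-1/2}).
\end{equation}
Indeed, fix a small compact neighborhood $\cS'$ of $\cS$ in $\mathbb R$. By Lemma \ref{lem:classical}(a), with probability tending to one, $\bDel$ is analytic on the connected set $\mathbb C\setminus\cS'$ and bounded by $C/\operatorname{dist}(z,\cS')$. So \eqref{eq:circle} implies (a) by Vitali's theorem. Moreover $z^2\bDel(z)+z\bE$ is analytic on $|z|\ge\rho$, infinity included. So \eqref{eq:circle} implies (b) by the maximum principle.

To prove \eqref{eq:circle}, set all the spikes equal to one. Let $\tilde\bA=\bA+\bU_1\bU_1^*$, $\vr_k=n^{-1/2}\tilde\bA^{1/2}\vx_k$ and $\tilde\bB=\sum_k\vr_k\vr_k^*$. Let $\bR$, $\bR_k$ and $\tilde\bG$ be the resolvents at $z$ of $\tilde\bB$, $\tilde\bB-\vr_k\vr_k^*$ and the companion matrix $\uB_0+\bY\bY^*$. Put $\tilde m=n^{-1}\tr\tilde\bG$. The Sherman--Morrison formula gives
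\[
b_k:=\frac1{1+\vr_k^*\bR_k\vr_k}=-z\tilde\bG_{kk},\qquad \bR-\bR_k=-b_k\bR_k\vr_k\vr_k^*\bR_k,\qquad \vr_k^*\bR=b_k\vr_k^*\bR_k .
\]
Fix $\rho_0>\max\cS$ such that $\Omega=\{\|\tilde\bB\|<\rho_0\}$ has probability tending to one.

\emph{Step 1: nonreal $z$.} Let $|z|=\rho_0$ and $\eta=|\Im z|>0$. The resolvents and the $b_k$ are bounded by $C/\eta$. Write $\zeta\approx_l\zeta'$ if $\|\zeta-\zeta'\|_2\le Cn^{-1/2}\eta^{-l}$. Let $\vu$ be a deterministic unit vector with $\tilde\bA\vu=t_{\vu}\vu$, and put $g_{\vu}=\vu^*\bR\vu$.

By \eqref{eq:quad}, $\|g_{\vu}-\vu^*\bR_k\vu\|_2\le Cn^{-1}\eta^{-3}$ for every $k$. The Efron--Stein inequality therefore gives $g_{\vu}\approx_3\E g_{\vu}$, and also $\vu^*\bR_1\vu\approx_3\E g_{\vu}$. Using \eqref{eq:quad} and then summing over an orthonormal eigenbasis of $\tilde\bA$, we get
\[
\vr_1^*\bR_1\vr_1\approx_1\frac1n\tr\tilde\bA\bR_1\approx_3\frac1n\sum_{\vu}t_{\vu}\E g_{\vu}.
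\]
If $b_1'$ is an independent copy of $b_1$, then $b_1-b_1'=b_1b_1'(1/b_1'-1/b_1)\approx_50$. Hence $b_1\approx_5\E b_1$, and $-z\tilde m=n^{-1}\sum_kb_k\approx_5\E b_1$.

Next, the identity $\bI+z\bR=\sum_k\vr_k\vr_k^*\bR$ gives
\[
1+z\E g_{\vu}=\E\big[b_1\cdot n\vu^*\vr_1\vr_1^*\bR_1\vu\big].
\]
The factor after $b_1$ has mean $t_{\vu}\E\vu^*\bR_1\vu$ and $L^2$ norm at most $C/\eta$. By the Cauchy--Schwarz inequality, $1+z\E g_{\vu}\approx_6t_{\vu}\,\E b_1\,\E g_{\vu}$. Replacing $\E b_1$ by $-z\tilde m$ and $\E g_{\vu}$ by $g_{\vu}$, we obtain
\begin{equation}\label{eq:eps}
\epsilon_{\vu}(z):=1+z(1+t_{\vu}\tilde m)g_{\vu}\approx_60,
\end{equation}
with a constant independent of $\vu$ and $z$.

\emph{Step 2: removing $\eta$.} On $\Omega$, the function $\epsilon_{\vu}$ is analytic on $|z|\ge\rho_0$ and vanishes at infinity. So for $|w|\ge2\rho_0$,
\[
\Big(1-\frac{\rho_0^2}{w^2}\Big)^6\epsilon_{\vu}(w)=\frac1{2\pi\ii}\oint_{|z|=\rho_0}\Big(1-\frac{\rho_0^2}{z^2}\Big)^6\frac{\epsilon_{\vu}(z)}{w-z}\,dz .
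\]
On this circle $|1-\rho_0^2/z^2|=2\eta/\rho_0$, so the weight cancels the factor $\eta^{-6}$ in \eqref{eq:eps}. Thus
\begin{equation}\label{eq:supeps}
\E\Big[\mathbf 1_\Omega\sup_{|w|\ge2\rho_0}|\epsilon_{\vu}(w)|\Big]\le Cn^{-1/2}.
\end{equation}

\emph{Step 3: the circle $|z|=\rho$.} We work on $\Omega$, where $|\tilde m|$ and $|\um|$ are at most $1/(\rho-\rho_0)$. All bounds in this step are uniform on the circle. Sum the identity $1+zg_{\vu}=(t_{\vu}\tilde m+\epsilon_{\vu})/(1+t_{\vu}\tilde m)$ over the eigenbasis. The left sides add up to $n(1+z\tilde m)$. Divide by $n$ and subtract \eqref{eq:mp}, in which replacing $\bA$ by $\tilde\bA$ costs $O(n^{-1})$. By \eqref{eq:supeps},
\[
(\tilde m-\um)\Big\{z-\frac1n\sum_{\vu}\frac{t_{\vu}}{(1+t_{\vu}\tilde m)(1+t_{\vu}\um)}\Big\}=O_p(n^{-1/2}).
\]
For large $\rho$ the expression in braces has modulus at least $\rho/2$. Hence $\tilde m-\um=O_p(n^{-1/2})$.

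Finally, $\bI+z\bU_1^*\bR\bU_1=\bY^*\tilde\bG\bY=\bI-(\bI+\bY^*\bG\bY)^{-1}$ by the Woodbury formula. For a unit vector $\va\in\mathbb C^M$ and $\vu=\bU_1\va$ we have $t_{\vu}=1$, so
\[
\epsilon_{\vu}=\va^*\big\{\bI-(1+\tilde m)(\bI+\bY^*\bG\bY)^{-1}\big\}\va .
\]
By \eqref{eq:supeps} and polarization, the matrix in braces is $O_p(n^{-1/2})$. Multiplying it by $\bI+\bY^*\bG\bY$, which is bounded on $\Omega$, gives $\bY^*\bG\bY-\tilde m\bI=O_p(n^{-1/2})$. This proves \eqref{eq:circle}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:expand}]
The whole proof concerns the function
\begin{equation}\label{eq:h}
h(z)=\frac{\det(\uB-z\bI)}{\det(\uB_0-z\bI)\prod_{j}(1+\al_j\um(z))}
=\det\big\{\bI+(\bD_1^{-1}+\um(z)\bI)^{-1}\bDel(z)\big\}.
\end{equation}
The second form follows from $\det(\uB-z\bI)=\det(\uB_0-z\bI)\det(\bI+\bD_1\bY^*\bG\bY)$.

It is enough to prove the lemma along a subsequence of any given subsequence. So assume that $\al_j\to\infty$ for $j\le M_1$, that the other spikes have finite limits, and that $\um$ converges locally uniformly off $\cS$. The limit of $\um$ is not constant, so the limits of the functions $1/\al_j+\um$ have only isolated zeros. By Lemma \ref{lem:iso}(a),
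\begin{equation}\label{eq:h1}
h=1+o_p(1)\quad\text{uniformly on any fixed contour that avoids $\cS$ and these zeros.}
\end{equation}
Enlarging $\cD$ slightly, we may assume that $\cC$ is such a contour; this changes each $\varpi_j$ by $O(n^{-1/2})$ at most. We may also assume that $\cJ$ is constant, and that the $\phi_j$, $j\in\cJ$, and their ratios converge in $[0,\infty]$.

\emph{Step 1: eigenvalues inside $\cC$.} By \eqref{eq:h1}, $\oint_\cC f\,(h'/h)\,dz=-\oint_\cC f'\log h\,dz=o_p(1)$. Evaluate the left side from the first form of \eqref{eq:h}. Since the spectrum of $\uB_0$ lies inside $\cC$ with probability tending to one,
\begin{equation}\label{eq:bulk}
\sum_{\lambda\in\operatorname{spec}(\uB)\cap\cD}f(\lambda)-\tr f(\uB_0)=\sum_{j=1}^M\frac1{2\pi\ii}\oint_\cC f\,\frac{\um'}{1/\al_j+\um}\,dz+o_p(1),
\end{equation}
where eigenvalues are counted with multiplicity.

\emph{Step 2: bounded outliers.} Outside $\cD$, the numerator of $h$ vanishes at the eigenvalues of $\uB$, and the denominator at the $\phi_j$, $j\in\cJ$. Also $h(\infty)=1$. By \eqref{eq:h1} and the argument principle, $\uB$ has exactly $|\cJ|$ eigenvalues outside $\cD$, with probability tending to one. Apply the same argument on arbitrarily small circles around the finite limits of the $\phi_j$. It assigns to each $j\in\cJ$ with $j>M_1$ its own eigenvalue $\phi_j+o_p(1)$. This eigenvalue contributes $f(\phi_j)+o_p(1)$, and $\varpi_j\to0$ for such $j$. There remain $M_1$ eigenvalues to be found.

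\emph{Step 3: divergent outliers.} Let $|z|\ge\phi_{M_1}/2$, a bound that tends to infinity. For $j\le M_1$ we have $\um(\phi_j)=-1/\al_j$, so uniformly in $z$,
\[
z\Big(\frac1{\al_j}+\um(z)\Big)=z(z-\phi_j)\int\frac{d\uF(x)}{(x-z)(x-\phi_j)}=\frac{z-\phi_j}{\phi_j}\,(1+o(1)).
\]
For $j>M_1$ the left side tends to infinity. Lemma \ref{lem:iso}(b) now turns \eqref{eq:h} into
\begin{equation}\label{eq:hfar}
h(z)=\det\big\{\bI-\bN(z)\big(\bE+o_p(n^{-1/2})\big)\big\},
\end{equation}
where $\bN(z)$ is diagonal, with entries $(1+o(1))\phi_j/(z-\phi_j)$ for $j\le M_1$ and $o(1)$ for $j>M_1$. We use \eqref{eq:hfar} twice.

First, consider the union of the discs $|z-\phi_j|<\kappa\phi_j/\sqrt n$, $j\le M_1$. On its boundary $\|\bN\|\le2\sqrt n/\kappa$ for large $n$. So $|h-1|<1/2$ there, with probability arbitrarily close to one when $\kappa$ is large. Each component of the union then contains as many eigenvalues as points $\phi_j$. These are the remaining eigenvalues, and they are the largest ones. Hence
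\begin{equation}\label{eq:loc}
\lambda_j=\phi_j\{1+O_p(n^{-1/2})\},\qquad j\le M_1 .
\end{equation}

Second, partition $\{1,\dots,M_1\}$ into clusters $I=\{j:\phi_j/\phi_k\to1\}$. For one such cluster take the circle $|z-\phi_k|=\varepsilon\phi_k$. Here $\varepsilon<1/2$ is fixed and so small that $|\phi_j-\phi_k|>2\varepsilon\phi_k$ for the other clusters and large $n$. On this circle $\bN$ is bounded, so \eqref{eq:hfar} gives
\[
\log h(z)=-\sum_{j\le M_1}\frac{\phi_j\bE_{jj}}{z-\phi_j}+o_p(n^{-1/2}).
\]
Integrating around the circle, we obtain
\begin{equation}\label{eq:cluster}
\sum_{j\in I}(\lambda_j-\phi_j)=\frac1{2\pi\ii}\oint z\,\frac{h'}{h}\,dz=-\frac1{2\pi\ii}\oint\log h\,dz
=\sum_{j\in I}\phi_j\bE_{jj}+o_p(\phi_kn^{-1/2}).
\end{equation}
For $j\in I$, the mean value theorem, \eqref{eq:loc} and Assumption \ref{as3} give $f(\lambda_j)-f(\phi_j)=f'(\phi_k)(\lambda_j-\phi_j)+o_p(|\varpi_k|)$. Also $f'(\phi_j)/f'(\phi_k)\to1$. So \eqref{eq:cluster} yields
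\[
\sum_{j\in I}\{f(\lambda_j)-f(\phi_j)\}=\sum_{j\in I}\varpi_j\sqrt n\,\bE_{jj}+o_p(\tau).
\]
Summing over the clusters and adding \eqref{eq:bulk} and the contributions from Step 2 proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:indep}]
\emph{Step 1: reduction to log-determinants.} Consider the real span of the constant $1$ and the functions $\log(1+wz)$ with $0<w<1/\max_\cD|z|$. The $k$th forward difference quotient of $\log(1+wz)$ at $w=0$ converges to $(-1)^{k-1}(k-1)!\,z^k$, uniformly on $\cD$. So the uniform closure of the span contains all real polynomials. It also contains $f$, by Runge's theorem and the symmetry $f(\bar z)=\overline{f(z)}$. For $g$ in the span and $\varepsilon>0$, Lemma \ref{lem:classical}(b) and \eqref{eq:cont} give
\[
\limsup_n P\big(|L_n(f)-L_n(g)|>\varepsilon\big)\le C\varepsilon^{-2}\sup_\cD|f-g|^2 .
\]
A deterministic shift of $L_n(g)$ does not affect the assertion. It therefore suffices to prove the lemma with $L_n(f)$ replaced by
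\[
L=\sum_{l=1}^r\theta_l\log\det(\bI+w_l\bB_0),
\]
where $r$, $\theta_l\in\mathbb R$ and $w_l>0$ are fixed.

\emph{Step 2: deleting one observation.} Let $L',Z',\bB_0'$ be $L,Z,\bB_0$ with the term in $\vx_1$ deleted from $Z$ and $\bB_0$. Then $Z=Z'+q_0$ and $L=L'+\sum_l\theta_l\log(1+q_l)$, where
\[
q_0=\frac{\xi_1}{\sqrt n},\qquad q_l=\frac1n\vx_1^*\bP_l\vx_1,\qquad \bP_l=w_l\bA^{1/2}(\bI+w_l\bB_0')^{-1}\bA^{1/2}.
\]
The matrices $\bP_l$ are positive semidefinite, bounded in norm, and independent of $\vx_1$. Let $\E_1$ denote integration over $\vx_1$, and put $\vq=(q_0,\dots,q_r)$, $\bar\vq=\E_1\vq$ and $\vd=\vq-\bar\vq$. Since $\bK$ has bounded trace norm, \eqref{eq:quad} gives
\begin{equation}\label{eq:moments}
\E_1\|\vd\|^2\le\frac Cn,\qquad \E_1\xi_1d_0=\frac v{\sqrt n},\qquad |\E_1\xi_1d_l|\le\frac Cn\quad(l\ge1).
\end{equation}
The last bound, smaller by a factor $\sqrt n$ than the Cauchy--Schwarz bound, is the reason for the independence.

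For $0\le t\le1$ let $\psi(t)=\E e^{\ii sL+\ii tZ}$ and $\Phi(\vq)=e^{\ii tq_0}\prod_{l\ge1}(1+q_l)^{\ii s\theta_l}$. Since the columns are exchangeable,
\[
\psi'(t)=\ii\sqrt n\,\E\big[e^{\ii sL'+\ii tZ'}\,\E_1\{\xi_1\Phi(\vq)\}\big].
\]
The first and second derivatives of $\Phi$ are bounded on $\mathbb R\times[0,\infty)^r$. Hence
\[
\Phi(\vq)=\Phi(\bar\vq)+\nabla\Phi(\bar\vq)\cdot\vd+O\big(\|\vd\|\min(1,\|\vd\|)\big).
\]
The constant term contributes nothing to $\psi'(t)$, because $\E_1\xi_1=0$. By \eqref{eq:moments}, the terms in $d_l$ with $l\ge1$ contribute $O(n^{-1/2})$, and the term in $d_0$ contributes
\[
-tv\,\E\big[e^{\ii sL'+\ii tZ'}\Phi(\bar\vq)\big]=-tv\psi(t)+O(n^{-1/2}).
\]
By the Cauchy--Schwarz inequality, the remainder contributes at most $C\|\xi_1\min(1,\|\vd\|)\|_2$.

This last quantity tends to zero, because $\vd\to0$ in probability and the variables $\xi_1^2$ are uniformly integrable. To check uniform integrability, it suffices to consider $|\va^*\vx_1|^4$ for unit vectors $\va$. Split each entry of $\vx_1$ into a bounded centered variable and a centered variable with fourth moment at most $\varepsilon$. Then $\va^*\vx_1$ is the sum of a variable bounded in $L^8$, uniformly in $\va$ and $p$, and a variable with fourth moment at most $3\varepsilon$. As $\varepsilon$ is arbitrary, uniform integrability follows.

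We have shown that $\psi'(t)=-tv\psi(t)+o(1)$ uniformly on $[0,1]$. Since $v$ is bounded, integrating $(e^{vt^2/2}\psi(t))'$ gives $\psi(1)=e^{-v/2}\psi(0)+o(1)$, as required.
\end{proof}

\end{document}
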